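\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cum}{cum}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\allowdisplaybreaks

\begin{document}
\title{Minimax R\'enyi Redundancy of Finite-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax redundancy of lossless compression under Campbell's exponential cost is found, with vanishing error, for every tame (in particular, every semialgebraic) class of mixing finite-state sources. Hidden Markov sources are included, and no compactness, identifiability or nonsingularity is assumed. The constant term involves the Fisher volume of the scaled class, which is shown to be finite. The formula of Yagli, Altu\u{g} and Verd\'u for the memoryless class is a special case.
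\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ code} designed for a distribution $Q$ on $\cY^n$ spends $\log\frac1{Q(y)}$ nats on the string $y$.\footnote{Logarithms are natural. As in \cite{YAV}, lengths are not rounded to integers.} When long descriptions are especially harmful, Campbell \cite{Campbell} replaces the mean length by an exponential mean with a risk parameter $\lambda$. For a source $P$, this cost splits as (see \cite{Sundaresan})
\begin{align}
\frac1\lambda\log\sum_y P(y)Q(y)^{-\lambda}=H_{\frac1{1+\lambda}}(P)+D_{1+\lambda}(\widetilde P\|Q),
\end{align}
where $H_\alpha$ and $D_\alpha$ are the R\'enyi entropy and divergence, and the \emph{scaled distribution} $\widetilde P$ is proportional to $P^{1/(1+\lambda)}$. The first term is paid even if $P$ is known. The price of knowing only that the source lies in a class $\{P_\theta\colon\theta\in\Theta\}$ is therefore
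\begin{align}
R_\lambda(\Theta,n)=\inf_Q\sup_{\theta\in\Theta}D_{1+\lambda}(\widetilde P_\theta\|Q).\label{eq:R}
\end{align}
For the class of all memoryless sources on $k$ letters and $\lambda>0$, Yagli, Altu\u{g} and Verd\'u \cite[Theorem 2]{YAV} prove
\begin{align}
R_\lambda(\Theta,n)=\frac{k-1}2\log\frac n{2\pi(1+\lambda)^{1/\lambda}}+\log\frac{\Gamma^k(1/2)}{\Gamma(k/2)}+o(1).\label{eq:YAV}
\end{align}
This sharpens a first-order result of Merhav \cite{Merhav}, and it connects the formulas of Xie and Barron for average redundancy \cite{XB97} and for regret \cite{XB00}. Later work on the same class includes the $\alpha$-NML predictors of \cite{BG} and finite-length bounds at $\lambda=0$ \cite{BFBD}.

For other classes, the precise results we know of do not involve scaling. The Fisher volume gives the constant term of average redundancy and regret on compact parts of regular families \cite{CB,Rissanen,TB}, and \cite{TB} also reaches the boundary of some special families. Hayashi \cite{Hayashi} gives a R\'enyi analog of the Clarke--Barron expansion. Markov chains are treated in \cite{Atteson,JS,TKB}. For hidden Markov sources, \cite{GB} bounds the regret by $\frac d2\log n+O(1)$, where $d$ counts the parameters; see also \cite{HJW}.

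The proof of \eqref{eq:YAV} uses two features of the memoryless class: scaling maps it onto itself, and its mixtures are Dirichlet integrals. Both are lost in general. The scaled version of a hidden Markov law need not be a finite-state law, nor the marginal of any fixed process. Moreover, near a reducible chain its Fisher information can be of order $n^2$, so it is not evident that the redundancy is even $\frac d2\log n+O(1)$.

We show that every tame $d$-dimensional class of mixing finite-state sources satisfies, for every $\lambda>-1$,
\begin{align}
R_\lambda(\Theta,n)=\frac d2\log\frac n{2\pi(1+\lambda)^{1/\lambda}}+\log V_{\frac1{1+\lambda}}(\Theta)+o(1),\label{eq:main}
\end{align}
where $V_{1/(1+\lambda)}(\Theta)$ is the Fisher volume of the scaled class. Thus the factor $(1+\lambda)^{1/\lambda}$ in \eqref{eq:YAV} is common to all these classes. The risk parameter also acts a second time, through the volume, an effect that the symmetry of the full simplex conceals. To our knowledge, the constant term of \eqref{eq:R} for $\lambda\ne0$ had been determined only in the setting of \eqref{eq:YAV}.

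Section~\ref{sec:not} introduces the classes and their volumes. Section~\ref{sec:res} gives the theorems with examples, and Section~\ref{sec:proofs} derives them from three estimates, which are proved in the Appendices.

\section{Notation and Definitions}\label{sec:not}

Let $\cY=\{1,\dots,k\}$. A source with $s$ states has the edge set $\cE=\{1,\dots,s\}\times\cY\times\{1,\dots,s\}$. For $\theta\in[0,\infty)^\cE$ and $a\in\cY$, let $M_\theta(a)$ be the matrix with entries $\theta_{(i,a,i')}$. For a word $y=y_1\cdots y_n$, let $M_\theta(y)=M_\theta(y_1)\cdots M_\theta(y_n)$. We call $\theta$ \emph{mixing} if $T_\theta=\sum_aM_\theta(a)$ is stochastic, irreducible and aperiodic. With $\pi_\theta$ its stationary distribution, the source is
\begin{align}
P_\theta(y)=\pi_\theta M_\theta(y)\one .
\end{align}
Zero entries are allowed, and the states need not be observable. For $\beta\in(0,\infty)$ and $y\in\cY^n$, put
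\begin{align}
\mu_{n,\theta}(y)=\frac{P_\theta(y)^\beta}{Z_n(\theta)},\qquad Z_n(\theta)=\sum_{y\in\cY^n}P_\theta(y)^\beta .
\end{align}
The R\'enyi divergence is $D_\alpha(\mu\|Q)=\frac1{\alpha-1}\log\sum_{y\colon\mu(y)>0}\mu(y)^\alpha Q(y)^{1-\alpha}$, extended by continuity to $\alpha\in\{1,\infty\}$. It is nondecreasing in $\alpha$ and lower semicontinuous \cite{EH}. We use the same formula when $Q$ is not normalized. Define
\begin{align}
R_{\alpha,\beta}(\Theta,n)=\inf_Q\sup_{\theta\in\Theta}D_\alpha(\mu_{n,\theta}\|Q),\label{eq:Rab}
\end{align}
where $Q$ ranges over distributions on $\cY^n$. Then $R_\lambda=R_{1+\lambda,1/(1+\lambda)}$. Adding limits of sources in the class does not change \eqref{eq:Rab}, by lower semicontinuity.

A set or map is \emph{tame} if it is definable in the o-minimal structure $\bbR_{\mathrm{an},\exp}$. This covers every set described by finitely many equations and inequalities in polynomials, exponentials and logarithms, and every projection of such a set. We use three published facts.
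\begin{itemize}
\item[(T1)] A tame map $f$ on a tame set $\Theta$ restricts to a bijection from some tame subset onto $f(\Theta)$. Tame bijections preserve dimension \cite[Chapters 4 and 6]{vdD}.
\item[(T2)] A tame set is a finite disjoint union of tame analytic cells. A cell of dimension $j$ is mapped by a coordinate projection onto a connected open subset of $\bbR^j$, with an analytic inverse \cite{DM}.
\item[(T3)] A bounded tame set of dimension $j$ is a finite union of images of $C^2$ maps on $(0,1)^j$ with bounded first and second derivatives. This is the Yomdin--Gromov lemma in the form of \cite[Theorem 2.3]{PW}.
\end{itemize}

Let $\Theta$ be a tame set of mixing parameters. The process $P_\theta$ is determined by its marginal on $\cY^{2s}$. Indeed, for any $\theta,\theta'$, the span of the vectors $(M_\theta(y)\one,M_{\theta'}(y)\one)\in\bbR^{2s}$ with $|y|\le j$ stops growing before $j=2s$. The \emph{dimension} $d$ of the class is the dimension of the tame set of these marginals. We assume $d\ge1$, which only excludes finite classes.

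By (T1), there is a tame set $\Theta_0\subset\Theta$ of dimension $d$ that contains exactly one parameter for each process. The \emph{Hankel rank} of $\theta$ is the rank of the matrix $(P_\theta(vw))_{v,w}$ indexed by words. By the same span argument it is attained on words of length less than $s$, so it is a tame function. By (T2), we can split $\Theta_0$ into cells on each of which the Hankel rank and the positions of the zero entries are constant. After translations, we identify the $d$-dimensional cells with the components of a bounded open set $U\subset\bbR^d$, and we write $u\in U$ in place of the corresponding $\theta$. The support of $\mu_{n,u}$ is constant on each component.

Let $\bbE_u$ denote expectation for $Y\sim\mu_{n,u}$, and let $J_n(u)$ be the covariance matrix of $\nabla_u\log\mu_{n,u}(Y)$. Proposition~\ref{prop:local} shows that $J(u)=\lim_n J_n(u)/n$ exists. The \emph{Fisher volume} is
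\begin{align}
\vol(F)=\int_F\sqrt{\det J(u)}\,\rmd u,\qquad V_\beta(\Theta)=\vol(U).
\end{align}
Theorem~\ref{thm:gen} implies that $V_\beta(\Theta)$ does not depend on the choices made above.

We also need the Shtarkov sum, the Bhattacharyya coefficient and the local likelihood ratio:
\begin{align}
\sfS_n(F)=\sum_{y\in\cY^n}\sup_{\theta\in F}\mu_{n,\theta}(y),\quad
B_n(u,u')=\sum_{y\in\cY^n}\sqrt{\mu_{n,u}(y)\mu_{n,u'}(y)},\quad
L_{n,u}(h)=\frac{\mu_{n,u+h/\sqrt n}(Y)}{\mu_{n,u}(Y)}.
\end{align}
Finally, let $\Lambda(\alpha)=\frac{\log\alpha}{\alpha-1}$, with $\Lambda(1)=1$ and $\Lambda(\infty)=0$, and let
\begin{align}
A_n(\alpha)=\frac d2\log\frac n{2\pi}-\frac d2\Lambda(\alpha).
\end{align}
Positive constants $c,C$ may change between occurrences, and never depend on lengths or on words. We write $f\asymp g$ for $cg\le f\le Cg$. Constants in statements about $u$ are uniform on compact subsets of $U$.

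\section{Statement of the Results}\label{sec:res}

Theorem~\ref{thm:camp} gives the redundancy under Campbell's cost. It is the case $\alpha=1/\beta=1+\lambda$ of Theorem~\ref{thm:gen}, which separates the order of the divergence from the scaling exponent and adds a strong converse. In both theorems, $\Theta$ is any tame set of mixing parameters whose class has dimension $d\ge1$.

\begin{thm}[Redundancy under Campbell's Cost]\label{thm:camp}
For every $\lambda\in(-1,\infty)$, the volume $V_{1/(1+\lambda)}(\Theta)$ is positive and finite, and
\begin{align}
\lim_{n\to\infty}\Big\{R_\lambda(\Theta,n)-\frac d2\log\frac n{2\pi}\Big\}=\log V_{\frac1{1+\lambda}}(\Theta)-\frac d2\Lambda(1+\lambda).
\end{align}
\end{thm}

\begin{thm}[Arbitrary Order and Scaling]\label{thm:gen}
For every $\beta\in(0,\infty)$ we have $0<V_\beta(\Theta)<\infty$, and for every $\alpha\in(0,\infty]$,
\begin{align}
R_{\alpha,\beta}(\Theta,n)=A_n(\alpha)+\log V_\beta(\Theta)+o(1).\label{eq:gen}
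\end{align}
Furthermore, for all distributions $Q_n$ on $\cY^n$ and all $\tau\in\bbR$,
\begin{align}
\limsup_{n\to\infty}\ \vol\{u\in U\colon D_\alpha(\mu_{n,u}\|Q_n)\le A_n(\alpha)+\tau\}\le\rme^\tau .\label{eq:strong}
\end{align}
\end{thm}

By \eqref{eq:strong}, a code can beat the minimax value by $r$ nats on at most a fraction $\rme^{-r}+o(1)$ of the volume. This parallels the strong redundancy-capacity theorem of Merhav and Feder \cite{MF}. We do not obtain a rate for the $o(1)$ term, and the volume need not have a closed form. It is an explicit integral in the following case.

\begin{cor}[Markov Sources]\label{cor:markov}
Let $\Theta$ consist of all Markov sources of order $r\ge0$ with positive transition probabilities $\theta(a|x)$, $x\in\cY^r$. Then $d=k^r(k-1)$ and, for every $\beta$,
\begin{align}
V_\beta(\Theta)=\int\prod_{x\in\cY^r}\Big(\pi_\theta(x)^{\frac{k-1}2}\prod_{a\in\cY}\theta(a|x)^{-\frac12}\Big)\rmd\theta .\label{eq:markov}
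\end{align}
\end{cor}

For $r=0$ the integral is $\Gamma^k(1/2)/\Gamma(k/2)$. This recovers \eqref{eq:YAV} and extends it to $\lambda\in(-1,0)$.

\begin{exa}[Hidden Markov Sources]
Let $\theta_{(i,a,i')}=T(i,i')W(a|i')$, where $T$ and $W$ range over all positive transition and emission matrices, and $k\ge2$. The class is semialgebraic. Its parameters are generically identifiable up to a permutation of the states \cite[Theorem 6]{AMR}, so \eqref{eq:main} holds with $d=s(s+k-2)$. Every stationary $s$-state hidden Markov source, even a reducible or periodic one, is a limit of these. Hence the formula also holds for the class of all of them.
\end{exa}

\begin{exa}[Dependence of the Volume on $\lambda$]
For the full memoryless class, \cite[Theorem 1]{YAV} shows that the scaling in \eqref{eq:R} can be dropped. By Theorem~\ref{thm:gen}, in general
\begin{align}
R_\lambda(\Theta,n)-R_{1+\lambda,1}(\Theta,n)\longrightarrow\log\frac{V_{1/(1+\lambda)}(\Theta)}{V_1(\Theta)} .
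\end{align}
The limit is zero in Corollary~\ref{cor:markov}. Now take Bernoulli sources with parameter in $[\frac14,\frac34]$. Scaling raises the odds to the power $\beta$, so $V_\beta=4\arctan 3^{\beta/2}-\pi$. The limit is then negative for all $\lambda>0$, and it tends to $-\infty$ as $\lambda\to\infty$.
\end{exa}

The proof has a local part and a boundary part. Locally, we prove asymptotic normality of the scaled distributions. For $\beta=1$ and under positivity assumptions, this goes back to Bickel and Ritov \cite{BR}. Our treatment of the likelihood ratio as a random field follows Ibragimov and Has'minskii \cite{IH}. The main difficulty is the boundary, where face-by-face corrections as in \cite{XB97,YAV} are not available. There we use the convexity of $\log P_\theta(y)$ in $\log\theta$, together with a H\"older estimate for the growth rate of $Z_n$ that is uniform up to reducible chains.

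\section{Proofs}\label{sec:proofs}

\subsection{Three Estimates}

Fix $\beta$, and let $G$ be a standard Gaussian vector in $\bbR^d$. The following propositions are proved in Appendices~\ref{app:local}, \ref{app:sep} and \ref{app:bdry}, respectively.

\begin{prop}\label{prop:local}
There is a continuous $J$ such that $J_n(u)=nJ(u)+O(1)$, uniformly on compact subsets of $U$. If $u_n\to u\in U$, then:
\begin{itemize}
\item[(a)] Under $\mu_{n,u_n}$, the field $L_{n,u_n}$ converges in law, in the space of continuous functions on any cube, to
\[L(h)=\exp\big(h^TJ(u)^{1/2}G-\tfrac12h^TJ(u)h\big).\]
\item[(b)] For $r\ge1$, $\limsup_n\sfS_n(u_n+n^{-1/2}[0,r]^d)\le(2\pi)^{-d/2}r^d\sqrt{\det J(u)}+Cr^{d-1}$.
\item[(c)] If $h_n\to h$, then $B_n(u_n,u_n+h_n/\sqrt n)\to\exp(-h^TJ(u)h/8)$.
\end{itemize}
\end{prop}

\begin{prop}\label{prop:sep}
The open set $U_+=\{u\in U\colon\det J(u)>0\}$ is nonempty. For each compact $K\subset U_+$ there are $c,C$ such that $B_n(u,u')\le C\rme^{-cn|u-u'|^2}$ for all $u,u'\in K$ and all $n$.
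\end{prop}

\begin{prop}\label{prop:bdry}
For each $\epsilon>0$ there is a compact $K\subset U$ such that $\limsup_n n^{-d/2}\,\sfS_n(\Theta_0\setminus K)\le\epsilon$.
\end{prop}

\subsection{Proof of the Converse of Theorem~\ref{thm:gen}}

Let $F_n$ be the set in \eqref{eq:strong}. We show that, for every compact $K\subset U_+$,
\begin{align}
\limsup_n\vol(F_n\cap K)\le\rme^\tau.\label{eq:convK}
\end{align}
It suffices to treat $\alpha\notin\{1,\infty\}$. The other two orders follow by approaching them from below, because $D_\alpha$ is monotone in $\alpha$ and $\Lambda$ is continuous.

Choose a compact $K'\subset U_+$ whose interior contains $K$, and let $\varrho=(1-\alpha)/\alpha$. As in Sibson's formula \cite{Sibson}, we average the $\alpha$-th powers of the likelihoods. On the support of $\mu_{n,u}$, define
\begin{align}
X_{n,u}=\frac{n^{d/2}\int_{K'}\mu_{n,u'}^\alpha\,\rmd u'}{\mu_{n,u}^\alpha}=\int_{\sqrt n(K'-u)}L_{n,u}(h)^\alpha\,\rmd h,
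\end{align}
and set $1/X_{n,u}=0$ elsewhere. Then $n^{d/2}\int_K X_{n,u}(y)^{-1}\rmd u\le1$ for every $y$. H\"older's inequality gives
\begin{align}
\sum_y\frac{Q_n(y)}{X_{n,u}(y)}\ge\rme^{-D_\alpha(\mu_{n,u}\|Q_n)}\,c_n(u),\qquad c_n(u)=\big(\bbE_uX_{n,u}^\varrho\big)^{-1/\varrho}.
\end{align}
For $\alpha>1$, apply it to $\mu X^\varrho=(\mu^\alpha Q^{1-\alpha})^{1/\alpha}(Q/X)^{1-1/\alpha}$. For $\alpha<1$, apply it to $\mu^\alpha Q^{1-\alpha}=(\mu X^\varrho)^\alpha(Q/X)^{1-\alpha}$. Integrating over $F_n\cap K$, we obtain
\begin{align}
\int_{F_n\cap K}c_n(u)\,\rmd u\le n^{-d/2}\rme^{A_n(\alpha)+\tau}=(2\pi)^{-d/2}\rme^{-d\Lambda(\alpha)/2}\rme^\tau.\label{eq:cn}
\end{align}

To evaluate $c_n(u)$, fix $u\in K$, and let $I_j$ be the contribution of the shell $j\le|h|<j+1$ to $X_{n,u}$. All integrals and suprema over $h$ are restricted to $\sqrt n(K'-u)$. There, $\bbE_uL_{n,u}(h)\le1$, and Proposition~\ref{prop:sep} gives $\bbE_uL_{n,u}(h)^{1/2}\le C\rme^{-c|h|^2}$.

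If $\alpha<1$, choose $p$ with $\max\{1,\varrho\}<p<1/\alpha$. H\"older's inequality gives $\bbE_uL_{n,u}(h)^{\alpha p}\le C\rme^{-c|h|^2}$, and then Minkowski's inequality gives
\begin{align}
(\bbE_uI_j^p)^{1/p}\le C\rme^{-cj^2}.\label{eq:tail1}
\end{align}
If $\alpha>1$, cover the shell by unit cubes. Proposition~\ref{prop:local}(b) and compactness show that the supremum of $L_{n,u}$ over the shell has mean at most $C(1+j)^d$. Since $I_j\le(\sup L_{n,u})^{\alpha-1/2}\int L_{n,u}^{1/2}$, with supremum and integral over the shell, H\"older's inequality gives
\begin{align}
\bbE_uI_j^{1/(\alpha+1/2)}\le C\rme^{-cj^2}.
\end{align}
In both cases $\sum_{j\ge r}I_j$ tends to zero in probability as $r\to\infty$, uniformly in large $n$. By Proposition~\ref{prop:local}(a), $X_{n,u}$ therefore converges in law to
\begin{align}
\int_{\bbR^d}L(h)^\alpha\rmd h=\Big(\frac{2\pi}\alpha\Big)^{d/2}\frac{\rme^{\alpha|G|^2/2}}{\sqrt{\det J(u)}}.
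\end{align}
Note that $\bbE\,\rme^{(1-\alpha)|G|^2/2}=\alpha^{-d/2}$. For $\alpha>1$ we use Fatou's lemma. For $\alpha<1$ we use the uniform integrability of $X_{n,u}^\varrho$, which follows from \eqref{eq:tail1}. In both cases,
\begin{align}
\liminf_nc_n(u)\ge c_\infty(u)=(2\pi)^{-d/2}\rme^{-d\Lambda(\alpha)/2}\sqrt{\det J(u)}.
\end{align}
Dominated convergence gives $\int_K(c_\infty-c_n)^+\to0$. With \eqref{eq:cn}, this proves \eqref{eq:convK}.

If $R_{\alpha,\beta}(\Theta,n)<A_n(\alpha)+\tau$ for infinitely many $n$, then suitable $Q_n$ have $F_n=U$ for those $n$, and so $\vol(K)\le\rme^\tau$. Letting $K$ exhaust $U_+$, we conclude that
\begin{align}
\liminf_n\{R_{\alpha,\beta}(\Theta,n)-A_n(\alpha)\}\ge\log V_\beta(\Theta),\label{eq:conv}
\end{align}
where $V_\beta(\Theta)>0$ by Proposition~\ref{prop:sep}. Once we know that $V_\beta(\Theta)<\infty$, \eqref{eq:strong} also follows from \eqref{eq:convK}.\hfill\IEEEQED

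\subsection{Proof of the Achievability of Theorem~\ref{thm:gen}}

Let $K\subset U$ be compact. Cover it by the cubes of a grid of mesh $r/\sqrt n$ that meet it. There are $O(n^{d/2}r^{-d})$ such cubes, and they lie in shrinking neighborhoods of $K$. By compactness, the bound of Proposition~\ref{prop:local}(b) holds for all of them, with $J$ evaluated at a corner and with a uniform $o(1)$ error. Summing over the cubes, and letting first $n\to\infty$ and then $r\to\infty$, gives
\begin{align}
\limsup_n(2\pi/n)^{d/2}\,\sfS_n(K)\le\vol(K).\label{eq:SK}
\end{align}
With Proposition~\ref{prop:bdry}, this shows that $\sfS_n(\Theta)=O(n^{d/2})$. Since $R_{\infty,\beta}(\Theta,n)=\log\sfS_n(\Theta)$, \eqref{eq:conv} forces $V_\beta(\Theta)<\infty$. The same two bounds give
\begin{align}
\sfS_n(\Theta)\le(n/2\pi)^{d/2}(V_\beta(\Theta)+o(1)),\label{eq:Sall}
\end{align}
which settles $\alpha=\infty$. The order $\alpha=1$ follows by approaching it from above, so assume $\alpha\notin\{1,\infty\}$.

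Given $\epsilon>0$, take $K$ from Proposition~\ref{prop:bdry}. Choose $\delta>0$ such that $K\cap\{\det J\le\delta\}$ has volume at most $\epsilon$, and let $K_1=K\cap\{\det J\ge\delta\}$. By \eqref{eq:SK},
\begin{align}
\sfS_n(\Theta_0\setminus K_1)\le(2\epsilon+o(1))n^{d/2}.\label{eq:rest}
\end{align}
Let $\mu^*_n(y)=\sup_{\theta\in\Theta}\mu_{n,\theta}(y)$. If $u_n\to u$ in $K_1$, then for every $r>0$,
\begin{align}
D_\alpha(\mu_{n,u_n}\|\mu_n^*)\le\frac1{\alpha-1}\log\bbE_{u_n}\Big[\Big(\max_{h\in[-r,r]^d}L_{n,u_n}(h)\Big)^{1-\alpha}\Big]
\end{align}
once $n$ is large. The maximum is at least $1$. We pass to the limit by Proposition~\ref{prop:local}(a), using bounded convergence if $\alpha>1$ and Fatou's lemma if $\alpha<1$. As $r\to\infty$, the maximum of $L$ increases to $\rme^{|G|^2/2}$. Since $K_1$ is compact, it follows that
\begin{align}
\limsup_n\sup_{u\in K_1}D_\alpha(\mu_{n,u}\|\mu_n^*)\le\frac{\log\alpha^{-d/2}}{\alpha-1}=-\frac d2\Lambda(\alpha).\label{eq:gain}
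\end{align}
Now consider the measure
\begin{align}
Q'_n(y)=\rme^{-d\Lambda(\alpha)/2}\mu_n^*(y)+\sup_{\theta\in\Theta_0\setminus K_1}\mu_{n,\theta}(y).
\end{align}
Its second term makes $D_\alpha(\mu_{n,\theta}\|Q_n')\le0$ outside $K_1$. By \eqref{eq:gain}, its first term makes this divergence at most $o(1)$, uniformly on $K_1$. By \eqref{eq:Sall} and \eqref{eq:rest}, the mass of $Q_n'$ is at most $\rme^{A_n(\alpha)}(V_\beta(\Theta)+C\epsilon+o(1))$, with $C$ independent of $\epsilon$. Normalizing $Q_n'$ adds the logarithm of its mass to every divergence. Letting $\epsilon\to0$ proves \eqref{eq:gen}.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:markov}}

Take $\cY^r$ as the state space, and let $x'$ be the state that follows $x$ when the letter $a$ is emitted. Let $\rho$ and $f$ be the Perron eigenvalue and right eigenvector of the matrix with weights $\theta(a|x)^\beta$. Define
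\begin{align}
\tilde\theta(a|x)=\frac{\theta(a|x)^\beta f(x')}{\rho f(x)}.
\end{align}
The map $\theta\mapsto\tilde\theta$ is a diffeomorphism of $\Theta$, whose inverse is the same construction with exponent $1/\beta$. The factors $f$ telescope along a word, so $\mu_{n,\theta}\asymp P_{\tilde\theta}$ on $\cY^n$, locally uniformly in $\theta$. The corresponding Bhattacharyya coefficients are thus comparable.

By Proposition~\ref{prop:local}(c), at almost every $\theta$ the quadratic form $J$ for exponent $\beta$ differs by a bounded amount from the pullback of the form for exponent $1$. Two quadratic forms with a bounded difference are equal. Hence $V_\beta=V_1$. For exponent $1$, $J$ is block diagonal, and its block for state $x$ is $\pi_\theta(x)$ times the Fisher matrix of $\theta(\cdot|x)$. This gives \eqref{eq:markov}.\hfill\IEEEQED

\appendices

\section{Loss of Memory of the Scaled Distributions}\label{app:gibbs}

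We omit the subscript $u$ where possible. Let $g=s^2$, so that $T^g$ is a positive matrix. Entrywise, $M(w)\one\le CP(w)\one$ and $T^gM(w)\one\ge cP(w)\one$. Therefore
\begin{align}
P(vw)\le CP(v)P(w),\qquad\sum_{x\in\cY^g}P(vxw)^\beta\asymp P(v)^\beta P(w)^\beta.\label{eq:qm}
\end{align}
Since $\sum_aP(va)=P(v)$, we have $Z_{n+1}\asymp Z_n$. With \eqref{eq:qm}, this gives
\begin{align}
Z_{n+m}\asymp Z_nZ_m.\label{eq:Zqm}
\end{align}
Given distributions on $\cY^n$ for all $n$, the expected empirical frequencies of all words converge along a subsequence and define a stationary measure. We call such a measure a \emph{shift limit}. The construction in the next lemma is that of Bowen \cite{Bowen} and of Feng and Lau \cite{FL}.

\begin{lem}\label{lem:gibbs}
For each $u\in U$ there is a stationary ergodic measure $\bar\mu_u$ with $\bar\mu_u(w)\asymp\mu_{|w|,u}(w)$ for all words $w$. Distinct points of $U$ have distinct measures.
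\end{lem}
\begin{IEEEproof}
By \eqref{eq:qm} and \eqref{eq:Zqm}, the $\mu_n$-probability that $w$ occurs at a given place, at distance at least $g$ from both ends, is $\asymp\mu_{|w|}(w)$. For two such words separated by at least $2g$ letters, the probability is comparable to the product. A shift limit $\bar\mu$ inherits both properties. Approximating events by finite unions of cylinders, we get $\bar\mu(F\cap F')\ge c\bar\mu(F)\bar\mu(F')$ for invariant events $F,F'$. Taking $F'$ to be the complement of $F$ proves ergodicity.

If $\bar\mu_u=\bar\mu_{u'}$, then $P_u(w)\asymp\gamma_{|w|}P_{u'}(w)$ for some numbers $\gamma_n$. Summing over $w\in\cY^n$ shows that $\gamma_n\asymp1$. The ergodic processes $P_u$ and $P_{u'}$ are then equivalent, and hence equal. So $u=u'$.
\end{IEEEproof}

The next proof combines the merging argument of Blackwell and Dubins \cite{BD} with submultiplicativity of exterior squares. The latter is used in a similar way for quantum trajectories in \cite{BFPP}.

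\begin{lem}\label{lem:forget}
For $u$ in a neighborhood of any $u_0\in U$, there are numbers $\eta_u(w)\in[0,C]$, defined when $P_u(w)>0$, such that for all words $v,v'$,
\begin{align}
\Big|P(vwv')-\frac{P(vw)P(wv')}{P(w)}\Big|\le CP(v)P(w)P(v')\,\eta(w).\label{eq:forget}
\end{align}
For each $b>0$ there are $c,C$ such that $\sum_{w\in\cY^m}\mu_m(w)\eta(w)^b\le C\rme^{-cm}$ for all $m$.
\end{lem}
\begin{IEEEproof}
Let $r$ be the Hankel rank, which is constant near $u_0$. If $r=1$, the source is memoryless and we take $\eta=0$. Otherwise choose words $v_i,v_j'$, $1\le i,j\le r$, such that $\sfN=(P(v_iv'_j))$ is invertible near $u_0$. Define the matrix $\sfN(w)=(P(v_iwv_j'))$, the row $\mathsf a(v)=(P(vv_j'))_j$ and the column $\mathsf b(v')=(P(v_iv'))_i$. Their entries are at most $P(w)$, $P(v)$ and $P(v')$, respectively. Because the rank is $r$, we have $P(vv')=\mathsf a(v)\sfN^{-1}\mathsf b(v')$. Consequently,
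\begin{align}
P(vwv')=\mathsf a(v)\sfN^{-1}\sfN(w)\sfN^{-1}\mathsf b(v'),\qquad\sfN(ww')=\sfN(w)\sfN^{-1}\sfN(w').
\end{align}
Let $\delta(w)=\|\wedge^2\sfN(w)\|$ and $\eta(w)=\delta(w)/P(w)^2$. Then $\eta\le C$ and $\delta(ww')\le C\delta(w)\delta(w')$. The Cauchy--Binet formula, applied to the determinant $P(vwv')P(w)-P(vw)P(wv')$, gives \eqref{eq:forget}.

We claim that $\inf_w\eta(w)=0$. Let $(Y_t)$ be the two-sided stationary process with law $P$. Let $F_i$ be the event that $v_i$ ends at time $0$, and $F'_{j,m}$ the event that $v'_j$ starts at time $m+1$. The martingale $\xi_{i,m}=P(F_i|Y_1^m)$ converges in $L^1$. Hence
\begin{align}
\frac{\sfN(Y_1^m)_{ij}}{P(Y_1^m)}=\bbE\big[\xi_{i,m+|v_j'|}1_{F'_{j,m}}\,\big|\,Y_1^m\big]=\xi_{i,m}P(F'_{j,m}|Y_1^m)+o_{L^1}(1).
\end{align}
The main term is a bounded matrix of rank at most one. So $\eta(Y_1^m)\to0$ in probability, which proves the claim.

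Put $\varepsilon_m=Z_m^{-1}\sum_{w\in\cY^m}\delta(w)^{\beta/2}=\sum_w\mu_m(w)\eta(w)^{\beta/2}$. Then $\varepsilon_m\le C$ and $\varepsilon_{m+l}\le C_0\varepsilon_m\varepsilon_l$, with $C_0$ uniform near $u_0$. Suppose that $C_0\varepsilon_m\ge\frac12$ at $u_0$ for all $m\ge1$. Let $\nu$ be a shift limit of the distributions proportional to $\delta^{\beta/2}$. Submultiplicativity of $\delta$ and \eqref{eq:Zqm} give
\begin{align}
\nu(w)\le\frac{C\delta(w)^{\beta/2}}{Z_{|w|}}\le C\eta(w)^{\beta/2}\bar\mu(w).
\end{align}
Thus $\nu\ll\bar\mu$, and $\nu=\bar\mu$ by ergodicity. But then $\eta\ge c$, contrary to the claim.

So $C_0\varepsilon_m<\frac12$ for some $m$, at $u_0$ and by continuity near it. Submultiplicativity now gives exponential decay for $b=\beta/2$. Larger $b$ follow because $\eta$ is bounded, and smaller $b$ follow by Jensen's inequality.
\end{IEEEproof}

\section{Cumulants of the Score}

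\begin{lem}\label{lem:cum}
Uniformly on compact subsets of $U$, the following hold under $\mu_{n,u}$.
\begin{itemize}
\item[(i)] $J_n=nJ+O(1)$, with $J$ continuous.
\item[(ii)] The joint cumulants of $\nabla\log\mu_{n,u}(Y)$ of any fixed order $q\ge2$ are $O(n)$.
\item[(iii)] The entries of $\nabla^2\log\mu_{n,u}(Y)$ have variance $O(n)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Fix $q\ge2$, put $b=\beta/q$, and define
\begin{align}
\phi(y)=\prod_{i=1}^qP_{u_i}(y)^b,\qquad H_l(u_1,\dots,u_q)=\sum_{y\in\cY^l}\phi(y).
\end{align}
Let $n$ be large, and let $u_i=u+z_i/n$ with $z_i\in[-1,1]^d$. For a word $y$ in the support with $|y|\le n+2$, $P_{u_i}(y)$ is a sum of positive path weights. The logarithm of each weight has bounded $z_i$-derivatives of every positive order. This property is preserved under taking the logarithm of a sum of exponentials. It therefore holds for $\log P_{u_i}(y)$, and for $\log H_l$ with $l\le n+2$. In particular, $\phi\asymp P_{u_i}^\beta\asymp P_u^\beta$ on these words, so $\phi$ and $H$ inherit \eqref{eq:qm} and \eqref{eq:Zqm} up to length $n+2$. We first prove that
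\begin{align}
|\log H_{n+2}-2\log H_{n+1}+\log H_n|\le C\rme^{-c\sqrt n}.\label{eq:second}
\end{align}

Let $m=\lfloor\sqrt n\rfloor$, and let $w,w'$ range over words of length $m$ in the support. After division by $P(v)P(w)P(v')$, both terms on the left of \eqref{eq:forget} lie in $[0,C]$. The map $(p_i)\mapsto\prod_ip_i^b$ is H\"older on $[0,C]^q$ with exponent $\min\{b,1\}$. Applying Lemma~\ref{lem:forget} at each $u_i$ therefore gives, for $l+m+l'\le n+2$,
\begin{align}
\sum_{|v|=l,\ w,\ |v'|=l'}\Big|\phi(vwv')-\frac{\phi(vw)\phi(wv')}{\phi(w)}\Big|\le C\rme^{-cm}H_{l+m+l'}.\label{eq:approx}
\end{align}
Let $f_l$ be the law of the last $m$ letters under $\phi/H_l$ on $\cY^l$. Define
\begin{align}
\sfK(w,w')=\sum_{x\in\cY^g}\frac{\phi(wxw')}{\phi(w)},\qquad\Phi(f)=\frac{f\sfK}{\|f\sfK\|_1}.
\end{align}
By \eqref{eq:approx}, $\|f_{l+g+m}-\Phi(f_l)\|_1\le C\rme^{-cm}$. By \eqref{eq:qm}, $\sfK(w,w')\asymp\phi(w')$. Hence, for probability vectors $f,f'$, the Hilbert projective distance between $\Phi(f)$ and $\Phi(f')$ is at most $C\|f-f'\|_1$. The image of $\sfK$ has bounded projective diameter, so Birkhoff's theorem \cite{Birkhoff} shows that each further step contracts this distance by a factor $\vartheta<1$ independent of $n$. It follows that
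\begin{align}
\|\Phi^j(f)-\Phi^j(f')\|_1\le C\vartheta^j\|f-f'\|_1.
\end{align}
Take $j=\lfloor(n-m)/(m+g)\rfloor$, which is of order $\sqrt n$. By telescoping, each of $f_n$ and $f_{n+1}$ is within $C\rme^{-cm}$ of a point in the image of $\Phi^j$. So $\|f_n-f_{n+1}\|_1\le C\rme^{-c\sqrt n}$. For $l\in\{n,n+1\}$, \eqref{eq:approx} with a last block of length one gives
\begin{align}
\Big|\frac{H_{l+1}}{H_l}-\sum_wf_l(w)\sum_{a\in\cY}\frac{\phi(wa)}{\phi(w)}\Big|\le C\rme^{-cm}.
\end{align}
The inner sum is at most $k$, and $H_{l+1}/H_l\asymp1$. This proves \eqref{eq:second}.

Now apply the interpolation inequality $\|\partial^{\mathbf a}f\|_\infty\le C\|f\|_\infty^{1/2}\|f\|_{C^{2|\mathbf a|}}^{1/2}$ to the second difference in \eqref{eq:second}, as a function of $(z_i)$ on its cube. Let $\kappa_n(u)$ be any fixed partial derivative of $\log H_n$ at $(u,\dots,u)$, of order $|\mathbf a|$. We obtain $|\kappa_{n+2}-2\kappa_{n+1}+\kappa_n|\le Cn^{|\mathbf a|}\rme^{-c\sqrt n}$. Summing twice gives
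\begin{align}
\kappa_n(u)=n\kappa_\infty(u)+O(1),\label{eq:lin}
\end{align}
where $\kappa_\infty$ is continuous because it is a locally uniform limit of $\kappa_{n+1}-\kappa_n$.

Finally, with $\ell(u)=\log P_u(Y)$,
\begin{align}
\log H_n=\log Z_n(u)+\log\bbE_u\exp\Big(b\sum_i(\ell(u_i)-\ell(u))\Big).
\end{align}
Differentiating once in each $u_i$, at the diagonal, gives $b^q$ times a joint cumulant of $\nabla\ell$. Since $\log\mu_{n,u}(Y)-\beta\ell(u)$ is not random, \eqref{eq:lin} proves (i) and (ii). Next, differentiate twice in each of $u_1$ and $u_2$ along a fixed direction. With primes denoting derivatives in that direction, the result is
\begin{align}
b^2\cum(\ell'',\ell'')+2b^3\cum(\ell'',\ell',\ell')+b^4\cum(\ell',\ell',\ell',\ell').
\end{align}
This is $O(n)$ for each of $b=\beta/2,\beta/3,\beta/4$, so each of the three cumulants is $O(n)$. Polarization gives (iii).
\end{IEEEproof}

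\section{The Local Limit}\label{app:local}

We prove Proposition~\ref{prop:local}. Its first sentence is Lemma~\ref{lem:cum}(i). Write $L_n=L_{n,u_n}$ and $\Delta_n=\nabla\log L_n(0)$. The vector $\Delta_n$ is centered, its covariance tends to $J(u)$, and its higher cumulants tend to zero. So it converges in law to $J(u)^{1/2}G$. Lemma~\ref{lem:cum} also shows that every moment of the normalized score is bounded, locally uniformly in the parameter.

Fix $h$, and put $\gamma(t)=\log L_n(th)$ and $\sigma^2=h^TJ(u)h$. The Hessian of $\log\mu_{n,u}(Y)$ has mean $-J_n(u)$. Lemma~\ref{lem:cum}, applied at the parameters $u_n+th/\sqrt n$, therefore gives
\begin{align}
\bbE_{u_n}\int_0^1\rme^{\gamma(t)}|\gamma''(t)+\sigma^2|\,\rmd t\longrightarrow0.
\end{align}
Given $r>0$, let $t^*$ be the first $t\le1$ with $\gamma(t)=-r$, or $t^*=1$ if there is none. Then $\int_0^{t^*}|\gamma''+\sigma^2|\to0$ in probability, so
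\begin{align}
\gamma(t^*)=t^*h^T\Delta_n-\tfrac12(t^*)^2\sigma^2+o_P(1).
\end{align}
Since $\Delta_n$ is tight, the upper limit of the probability that $t^*<1$ tends to zero as $r\to\infty$. Hence $\log L_n(h)=h^T\Delta_n-\sigma^2/2+o_P(1)$, and the finite-dimensional laws converge.

Let $\mathcal D$ be a cube and $p>d$ an even integer. The moment bound on the score gives
\begin{align}
\bbE_{u_n}\int_{\mathcal D}|\nabla L_n^{1/p}|^p\,\rmd h=p^{-p}\int_{\mathcal D}\bbE_{u_n+h/\sqrt n}|\nabla\log L_n(h)|^p\,\rmd h\le C.
\end{align}
By Morrey's inequality, the H\"older seminorm of $L_n^{1/p}$ on $\mathcal D$, with exponent $1-d/p$, has a bounded $p$-th moment. As $L_n(0)=1$, the fields are tight, and (a) follows. Part (c) follows from (a), because $L_n(h_n)^{1/2}$ has second moment $1$ and $\bbE L(h)^{1/2}=\rme^{-\sigma^2/8}$.

For (b), take $\mathcal D=[0,r]^d$. For each $h$, the sequence $L_n(h)$ is uniformly integrable, since it and its limit in law are nonnegative with mean $1$. The maximum of $L_n^{1/p}$ over $\mathcal D$ differs from its maximum over a grid of mesh $\epsilon$ by at most $C\epsilon^{1-d/p}$ in $L^p$. So $\max_{\mathcal D}L_n$ is uniformly integrable too, and
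\begin{align}
\sfS_n(u_n+n^{-1/2}\mathcal D)=\bbE_{u_n}\max_{\mathcal D}L_n\longrightarrow\bbE\max_{\mathcal D}L=(2\pi)^{-d/2}\int_{\bbR^d}\rme^{-\operatorname{dist}(z,J(u)^{1/2}\mathcal D)^2/2}\,\rmd z .
\end{align}
The limit is a Wills functional, whose role in Gaussian coding is studied in \cite{Mourtada}. By Steiner's formula, the integral is $r^d\sqrt{\det J(u)}+O(r^{d-1})$, even if $J(u)$ is singular.\hfill\IEEEQED

\section{Separation of Distinct Sources}\label{app:sep}

We prove Proposition~\ref{prop:sep}. By \eqref{eq:qm} and \eqref{eq:Zqm}, $B_{n+m}\le C_0B_nB_m$ on any compact subset of $U$. Since $B_l\le1$,
\begin{align}
B_n\le(C_0B_m)^{\lfloor n/m\rfloor}.\label{eq:Bsub}
\end{align}
Distinct ergodic measures are mutually singular, so Lemma~\ref{lem:gibbs} gives $B_n(u,u')\to0$ whenever $u\ne u'$.

Suppose that $\det J$ vanishes identically. On the open set where the rank of $J$ is largest, its kernel varies continuously. By Peano's theorem there is a $C^1$ curve $u(t)$ of unit speed with $J(u(t))\dot u(t)=0$. Then $\dot u^TJ_n\dot u\le C$ along the curve, and so
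\begin{align}
\big\|\sqrt{\mu_{n,u(t)}}-\sqrt{\mu_{n,u(0)}}\big\|_2\le Ct\quad\text{for all }n.
\end{align}
For small $t>0$, this contradicts $B_n(u(0),u(t))\to0$. Hence $U_+$ is nonempty.

Let $K\subset U_+$ be compact, and let $c_1>0$ be a lower bound for the eigenvalues of $J$ on $K$. Choose $r$ with $C_0\rme^{-c_1r^2/8}<\frac12$. By Proposition~\ref{prop:local}(c) and compactness, there is $\epsilon>0$ such that
\begin{align}
C_0B_m(u,u')\le\tfrac12\quad\text{for }m=\lceil r^2/|u-u'|^2\rceil,
\end{align}
whenever $u,u'\in K$ and $0<|u-u'|\le\epsilon$. For these pairs, \eqref{eq:Bsub} gives the desired bound. The pairs with $|u-u'|\ge\epsilon$ form a compact set, which is covered by finitely many of the open sets $\{C_0B_m<\frac12\}$. So \eqref{eq:Bsub} gives the bound for them as well.\hfill\IEEEQED

\section{A Uniform Bound on the Normalizing Sum}

In this appendix, $\theta$ need not be stochastic. Fix $n\ge2$ and an initial state $i_0$. For $y\in\cY^n$ and $t\in\bbR^\cE$, define
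\begin{align}
p_y(\theta)=(M_\theta(y)\one)_{i_0},\qquad\psi(t)=\log\Big(k^{-\beta n}+\sum_yp_y(\rme^t)^\beta\Big),
\end{align}
where $\rme^t$ is taken entrywise. Each $p_y$ is a polynomial with nonnegative coefficients. Hence $\log p_y(\rme^t)$ and $\psi(t)$ are convex and nondecreasing in $t$.

\begin{lem}\label{lem:psi}
There is $\kappa>0$, depending only on $s$ and $\beta$, with the following property. For every $\bar t\ge0$ there is $C$ such that, whenever $t_e\le t'_e\le\bar t$ for all $e$,
\begin{align}
\psi(t')-\psi(t)\le C\sum_e(t_e'-t_e)\big(1+n\rme^{2\kappa t'_e}\big).\label{eq:incr}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $\bar\beta=\max\{\beta,1\}$ and $\sigma=\beta/\bar\beta$. For $f\ge0$ on $\cY^m$, put $[f]_m=(\sum_yf(y)^\beta)^{1/\bar\beta}$. This functional is monotone, subadditive, homogeneous of degree $\sigma$, and multiplicative on tensor products. Let $\|\cdot\|$ be the maximum absolute row sum. The numbers $N_m(\theta)=[\,\|M_\theta(\cdot)\|\,]_m$ are submultiplicative. Define
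\begin{align}
\rho(\theta)=\max\Big\{k^{-\sigma},\ \lim_mN_m(\theta)^{1/m}\Big\}.
\end{align}
If $\rho(\theta)>k^{-\sigma}$, then $N_m(\theta)\ge\rho(\theta)^m$ for all $m$. Throughout, the entries of $\theta$ lie in $[0,\rme^{\bar t}]$.

\emph{Step 1: a uniform polynomial bound.} The numbers $[M_\theta(\cdot)_{ii}]_m$ are supermultiplicative and at most $N_m$, so they are at most $\rho^m$. Cut a path at its last visit to its initial state, take the next edge, and repeat. This expresses the path as at most $s$ closed walks joined by single edges. There are at most $C(m+1)^s$ choices for the lengths, base states and joining edges, and each choice contributes at most $C\rho^m$. Thus
\begin{align}
N_m(\theta)\le C(m+1)^s\rho(\theta)^m.\label{eq:poly}
\end{align}

\emph{Step 2: H\"older continuity of $\rho$.} Let $\theta\le\theta'\le\theta+\delta$ entrywise, and suppose that $\rho'=\rho(\theta')>\rho=\rho(\theta)$. Expand $M_{\theta'}(y)-M_\theta(y)$ as a telescoping sum, and apply \eqref{eq:poly} on both sides of the changed factor. This gives
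\begin{align}
(\rho')^m\le N_m(\theta')\le C(m+1)^s\rho^m+C\delta^\sigma(m+1)^{2s+1}(\rho')^m.
\end{align}
For small $\delta$, choose $m\asymp\delta^{-\sigma/(2s+1)}$ so that the last coefficient is at most $\frac12$. Then $\log(\rho'/\rho)\le C\log(m+1)/m$. With $\gamma=\sigma/(2s+2)$, we get
\begin{align}
0\le\log\rho(\theta')-\log\rho(\theta)\le C\delta^\gamma.\label{eq:holder}
\end{align}
The same bound holds when $\delta$ is not small, because $\rho\asymp1$.

\emph{Step 3: approximation of $\psi$.} Let $\mathcal F$ consist of the empty set and the edge sets of paths of length $n$ from $i_0$. Let $\theta_F$ be $\theta=\rme^t$ with the entries outside $F$ set to zero. We claim that
\begin{align}
\frac{\psi(t)}{\bar\beta}=\max_{F\in\mathcal F}\Big\{\sigma\sum_{e\in F}t_e+n\log\rho(\theta_F)\Big\}+O(\log n).\label{eq:psiapprox}
\end{align}
The term $k^{-\beta n}$ in $\psi$ corresponds to $F=\emptyset$. For the upper bound, cut each path with edge set $F$ at the first use of each edge, and apply \eqref{eq:poly} to the pieces. These paths contribute at most $n^C\rho(\theta_F)^n\prod_{e\in F}\theta_e^\sigma$ to $[p_\cdot(\theta)]_n$.

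For the lower bound, a set $F$ with $\rho(\theta_F)=k^{-\sigma}$ is accounted for by the term $k^{-\beta n}$. Otherwise $N_n(\theta_F)\ge\rho(\theta_F)^n$, so some state $i$ satisfies
\begin{align}
[(M_{\theta_F}(\cdot)\one)_i]_n\ge\rho(\theta_F)^n/s.
\end{align}
This state is the tail of an edge of $F$. It is therefore reached from $i_0$ by a simple path in $F$, of some length $j<s$ with $j\le n$. That path has weight at least $c\prod_{e\in F}\theta_e$. Replacing the length $n$ by $n-j$ on the left of the last display costs at most the bounded factor $N_j(\theta_F)$. Prefixing the simple path gives $[p_\cdot(\theta)]_n\ge c\rho(\theta_F)^n\prod_{e\in F}\theta_e^\sigma$, which proves \eqref{eq:psiapprox}.

\emph{Step 4: the gradient.} Suppose that $t_e=-2r$ with $r\ge1$. Raising $t_e$ by $r$ changes $\theta_e$ by at most $\rme^{-r}$. By convexity, \eqref{eq:holder} and \eqref{eq:psiapprox},
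\begin{align}
r\,\partial_e\psi(t)\le C(r+\log n+n\rme^{-\gamma r}).
\end{align}
Since $\log n\le\gamma r+n\rme^{-\gamma r}$, we obtain $\partial_e\psi(t)\le C(1+n\rme^{\gamma t_e/2})$. For $t_e>-2$, this bound follows from $\partial_e\psi\le\beta n$. Integration gives \eqref{eq:incr} with $\kappa=\gamma/4$.
\end{IEEEproof}

\section{The Boundary of the Class}\label{app:bdry}

The next lemma groups strings by position and slope together. This device is borrowed from the polyhedral approximation of convex bodies \cite{BI}.

\begin{lem}\label{lem:box}
Let $\mathcal B\subset\bbR^j$ be a closed box with sides $r_1,\dots,r_j\in(0,1]$, and let $I\subset\cE$. Let $\zeta\colon\mathcal B\to[0,1]^I$ be a $C^2$ map with bounded first and second derivatives, and put
\begin{align}
\omega_e=\zeta_e^2+\frac1n,\qquad t_e=\frac1{2\kappa}\log\omega_e.\label{eq:floor}
\end{align}
Let $\chi$ and finitely many smooth functions $f_y$ be convex and nondecreasing on $\bbR^I$. Assume that $\sum_y\rme^{f_y}\le\rme^\chi$, and that $\chi$ satisfies \eqref{eq:incr} for every $\bar t$. Then
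\begin{align}
\sum_y\max_{z\in\mathcal B}\rme^{f_y(t(z))-\chi(t(z))}\le C\prod_{i=1}^j(1+\sqrt{nr_i}),
\end{align}
where $C$ depends only on $j$, $|I|$, $\kappa$, the derivative bounds and the constants in \eqref{eq:incr}.
\end{lem}
\begin{IEEEproof}
Substitute $z_i=z_i^0+\frac{r_i}2\cos(x_i/\sqrt{r_i})$, where $z^0$ is the center of $\mathcal B$. All functions of $z$ become periodic functions of $x\in\bbR^j$, with period $2\pi\sqrt{r_i}$ in $x_i$. Direct differentiation gives
\begin{align}
|\partial_it_e|\le\frac{C\sqrt{r_i}}{\omega_e},\qquad\|\nabla^2t_e\|\le\frac C{\omega_e}.
\end{align}
The function $\sqrt{\omega_e}$ is $C$-Lipschitz and at least $n^{-1/2}$. So for $|x'-x|\le n^{-1/2}$ we have $\omega_e(x')\asymp\omega_e(x)$, and
\begin{align}
|t_e(x')-t_e(x)-\nabla t_e(x)\cdot(x'-x)|\le\frac{C_1|x'-x|^2}{\omega_e(x')}.\label{eq:taylor}
\end{align}

Let $\Psi=\chi\circ t$. By \eqref{eq:incr}, the $e$-th coordinate of any subgradient of $\chi$ at $t(x)$ lies in $[0,Cn\omega_e(x)]$. Hence $\Psi$ is $Cn\sqrt{r_i}$-Lipschitz in $x_i$. By \eqref{eq:taylor}, there is also a constant $C_2$ such that
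\begin{align}
\Omega(x)=\frac{\Psi(x)}n+\frac{C_2}2|x|^2
\end{align}
has a local affine support at every point. Being continuous, $\Omega$ is convex.

For each $y$, let $x_y\in\prod_i[0,2\pi\sqrt{r_i}]$ maximize $f_y\circ t-\Psi$, and let $g_y=\nabla(f_y\circ t)(x_y)$. By periodicity, $x_y$ is a maximizer on all of $\bbR^j$. Thus $|g_{y,i}|\le Cn\sqrt{r_i}$, and $q_y=g_y/n+C_2x_y$ is a subgradient of $\Omega$ at $x_y$. The points $x_y+q_y$ lie in a box with sides $C\sqrt{r_i}$. Split this box into at most $C\prod_i(1+\sqrt{nr_i})$ sets of diameter at most $n^{-1/2}$, and group the indices $y$ accordingly. It suffices to show that each group contributes at most $C$.

Fix $y'$ in a group, and let $y$ be any member of it. Write $x=x_y$ and $x'=x_{y'}$. Subgradients are monotone, so $(q_y-q_{y'})\cdot(x-x')\ge0$. Hence $|x-x'|^2+|q_y-q_{y'}|^2\le1/n$, and $|g_y-g_{y'}|\le C\sqrt n$. The subgradient inequality for $\Omega$ at $x'$ then gives
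\begin{align}
\Psi(x')\le\Psi(x)+g_y\cdot(x'-x)+C.\label{eq:b1}
\end{align}
Define $t^*_e=t_e(x')+C_1/(n\omega_e(x'))$. This point depends only on the group, and $t^*_e\le t_e(x')+C_1$. By \eqref{eq:incr},
\begin{align}
\chi(t^*)\le\Psi(x')+C.\label{eq:b2}
\end{align}
By \eqref{eq:taylor}, $t^*_e\ge t_e(x)+\nabla t_e(x)\cdot(x'-x)$ for every $e$. As $f_y$ is nondecreasing and convex,
\begin{align}
f_y(t^*)\ge f_y(t(x))+g_y\cdot(x'-x).\label{eq:b3}
\end{align}
Combining \eqref{eq:b1}--\eqref{eq:b3} gives $f_y(t(x))-\Psi(x)\le f_y(t^*)-\chi(t^*)+C$. Since $\sum_y\rme^{f_y(t^*)-\chi(t^*)}\le1$, the group contributes at most $\rme^C$.
\end{IEEEproof}

\begin{lem}\label{lem:chart}
Let $\theta(z)$, $z\in\mathcal B$, be mixing parameters such that $\zeta=\theta^\kappa$, taken entrywise, satisfies the hypotheses of Lemma~\ref{lem:box}. Then $\sfS_n(\theta(\mathcal B))\le C\prod_i(1+\sqrt{nr_i})$, where $C$ depends only on $j,s,k,\beta$ and the derivative bounds.
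\end{lem}
\begin{IEEEproof}
For each $y$, some initial state $i_0$ satisfies $P_\theta(y)\le s\pi_\theta(i_0)p_y(\theta)$. For every $i_0$, $Z_n(\theta)\ge\pi_\theta(i_0)^\beta\sum_yp_y(\theta)^\beta$. Also $\sum_yp_y(\theta)^\beta\ge k^{-\beta n}$, because $\sum_yp_y(\theta)=1$. It is therefore enough to fix $i_0$ and to bound $\sum_y\sup_z\Xi_y(\theta(z))$, where
\begin{align}
\Xi_y(\theta)=\frac{p_y(\theta)^\beta}{k^{-\beta n}+\sum_{y'}p_{y'}(\theta)^\beta}.
\end{align}

Very small entries are handled by counting how often their edges are used. For $\cT\subset\cE$, with complement $I$, expand
\begin{align}
p_y(\theta)=\sum_{\mathbf m\in\mathbb Z_{\ge0}^{\cT}}\theta_\cT^{\mathbf m}\,p_{y,\mathbf m}(\theta_I).
\end{align}
Discard the indices for which $p_{y,\mathbf m}$ is the zero polynomial. For $t\in\bbR^I$, define
\begin{align}
f_{y,\mathbf m}(t)&=\beta\log p_{y,\mathbf m}(\rme^t),\\
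\chi_{\mathbf m}(t)&=\inf\big\{\psi(t',t)-\beta\,\mathbf m\cdot t'\colon\ t'\in\bbR^\cT,\ \rme^{t'_e}\le4n^{-1/(2\kappa)}\text{ for all }e\in\cT\big\}.
\end{align}
These functions are convex and nondecreasing, and $\sum_y\rme^{f_{y,\mathbf m}}\le\rme^{\chi_{\mathbf m}}$. Moreover, $\chi_{\mathbf m}$ inherits \eqref{eq:incr}, with constants independent of $\mathbf m$.

Given $z$, let $\cT=\{e\colon\zeta_e(z)^2<1/n\}$, and let $t(z)\in\bbR^I$ be as in \eqref{eq:floor}. Assume for now that all entries of $\theta=\theta(z)$ are positive. Multiply the entries in $\cT$ by $4$, and raise the entries in $I$ to $\rme^{t_e(z)}$. By \eqref{eq:incr}, this increases $\psi$ by at most $C$. Indeed, an entry in $\cT$ costs at most $C$, and an entry in $I$ costs at most $C(2+n\zeta_e^2)/(n\zeta_e^2)\le3C$.

Since $\sum_{\mathbf m}2^{-|\mathbf m|}=2^{|\cT|}$, we also have $p_y\le2^{|\cT|}\max_{\mathbf m}2^{-|\mathbf m|}(4\theta_\cT)^{\mathbf m}p_{y,\mathbf m}$. Using $t'=\log(4\theta_\cT)$ in the definition of $\chi_{\mathbf m}$ now gives
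\begin{align}
\Xi_y(\theta)\le C\sum_{\mathbf m}2^{-\beta|\mathbf m|}\,\rme^{f_{y,\mathbf m}(t(z))-\chi_{\mathbf m}(t(z))}.
\end{align}
The right side does not involve $\theta_\cT$, and this step did not use stochasticity. By continuity, the inequality remains true when some entries in $\cT$ are zero. Apply Lemma~\ref{lem:box} to each pair $(\cT,\mathbf m)$, and sum the geometric series.
\end{IEEEproof}

We can now prove Proposition~\ref{prop:bdry}. For each cell of $\Theta_0$, apply (T3) to its image under $\theta\mapsto\theta^\kappa$. This covers the cell by finitely many charts to which Lemma~\ref{lem:chart} applies. The lemma extends to boxes that are not closed, by taking increasing unions of closed boxes. Each cell of dimension less than $d$ thus has Shtarkov sum $O(n^{(d-1)/2})$.

For $r\in(0,\frac12)$, let $K$ be the union of the images of $[r,1-r]^d$ under the charts of the $d$-dimensional cells. It is a compact subset of $U$. The rest of each cube $(0,1)^d$ is covered by $2d$ boxes that have one side of length $r$. Therefore
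\begin{align}
\sfS_n(\Theta_0\setminus K)\le C(1+\sqrt{nr})(1+\sqrt n)^{d-1},
\end{align}
with $C$ independent of $r$ and $n$. Choosing $r$ with $C\sqrt r\le\epsilon$ completes the proof.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{YAV} S. Yagli, Y. Altu\u{g}, and S. Verd\'u, ``Minimax R\'enyi redundancy,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 5, 2018; arXiv:1701.01103.
\bibitem{Campbell} L. L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Inf. Control}, vol. 8, no. 4, 1965.
\bibitem{Sundaresan} R. Sundaresan, ``Guessing under source uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 1, 2007.
\bibitem{Merhav} N. Merhav, ``On optimum strategies for minimizing the exponential moments of a loss function,'' \emph{Commun. Inf. Syst.}, vol. 11, no. 4, 2011.
\bibitem{XB97} Q. Xie and A. R. Barron, ``Minimax redundancy for the class of memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 2, 1997.
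\bibitem{XB00} Q. Xie and A. R. Barron, ``Asymptotic minimax regret for data compression, gambling, and prediction,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 2, 2000.
\bibitem{BG} M. Bondaschi and M. Gastpar, ``Alpha-NML universal predictors,'' arXiv:2202.12737.
\bibitem{BFBD} M. Baniasadi, A. Favano, L. Barletta, and A. Dytso, ``Sharper capacity bounds for the multinomial channel: Extended version,'' arXiv:2612.21294.
\bibitem{CB} B. S. Clarke and A. R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol. 41, 1994.
\bibitem{Rissanen} J. Rissanen, ``Fisher information and stochastic complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 1, 1996.
\bibitem{TB} J. Takeuchi and A. R. Barron, ``Asymptotically minimax regret by Bayes mixtures,'' arXiv:2406.17929.
\bibitem{Hayashi} M. Hayashi, ``Universal channel coding for general output alphabet,'' arXiv:1502.02218.
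\bibitem{Atteson} K. Atteson, ``The asymptotic redundancy of Bayes rules for Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 6, 1999.
\bibitem{JS} P. Jacquet and W. Szpankowski, ``Markov types and minimax redundancy for Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 7, 2004.
\bibitem{TKB} J. Takeuchi, T. Kawabata, and A. R. Barron, ``Properties of Jeffreys mixture for Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.
\bibitem{GB} E. Gassiat and S. Boucheron, ``Optimal error exponents in hidden Markov models order estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 4, 2003.
\bibitem{HJW} Y. Han, T. Jiang, and Y. Wu, ``Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes,'' arXiv:2404.15454.
\bibitem{EH} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 7, 2014.
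\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, 1994.
\bibitem{PW} J. Pila and A. J. Wilkie, ``The rational points of a definable set,'' \emph{Duke Math. J.}, vol. 133, no. 3, 2006.
\bibitem{MF} N. Merhav and M. Feder, ``A strong version of the redundancy-capacity theorem of universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 3, 1995.
\bibitem{AMR} E. S. Allman, C. Matias, and J. A. Rhodes, ``Identifiability of parameters in latent structure models with many observed variables,'' \emph{Ann. Statist.}, vol. 37, no. 6A, 2009.
\bibitem{BR} P. J. Bickel and Y. Ritov, ``Inference in hidden Markov models I: Local asymptotic normality in the stationary case,'' \emph{Bernoulli}, vol. 2, no. 3, 1996.
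\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{Sibson} R. Sibson, ``Information radius,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 14, no. 2, 1969.
\bibitem{Bowen} R. Bowen, ``Some systems with unique equilibrium states,'' \emph{Math. Systems Theory}, vol. 8, 1974.
\bibitem{FL} D.-J. Feng and K.-S. Lau, ``The pressure function for products of non-negative matrices,'' \emph{Math. Res. Lett.}, vol. 9, 2002.
\bibitem{BD} D. Blackwell and L. Dubins, ``Merging of opinions with increasing information,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.
\bibitem{BFPP} T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini, ``Invariant measure for quantum trajectories,'' \emph{Probab. Theory Related Fields}, vol. 174, 2019.
\bibitem{Birkhoff} G. Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 85, 1957.
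\bibitem{Mourtada} J. Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279.
\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol. 16, 1975.
\end{thebibliography}

\end{document}
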